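\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Until}{\mathbin{\mathbf{U}}}
\newcommand{\Next}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\phr}{\textsc{phr}-grammar}

\title{Approximate verification of nested PCTL\\ on probabilistic regular graphs: a decidable dichotomy}
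\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic regular graphs are the Markov chains generated by deterministic graph grammars. For finite degree, Bertrand and Morvan showed how to colour the vertices satisfying a qualitative PCTL formula, and how to approximate the probability of one until formula at one vertex. We determine exactly when such colourings exist, up to a tolerance, for all of PCTL. Probabilities are rational, in-degrees may be infinite, and atoms are regular sets of vertices. For each grammar, either every formula has a computable regular approximation for every tolerance $\eps>0$ on its thresholds, or some until formula has no regular approximation for any $\eps<1/4$. It is decidable which case holds. The first case covers stateless pushdown systems, one-counter systems, and all regular graphs whose arcs lie on cycles of bounded length. Approximate model checking is undecidable over all grammars, and exact model checking is equivalent to first-order arithmetic already within the first case.
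\end{abstract}

\section{Introduction}

A program that uses both recursion and random choices defines a Markov chain with infinitely many states. Branching-time properties of such a chain are checked from the innermost subformula outwards. Each stage must therefore produce a finite description of an infinite set of states, in a form that the next stage can use.

Deterministic graph grammars~\cite{Cou90,Cau07} provide such descriptions. They generate the regular graphs, which include the configuration graphs of pushdown automata~\cite{MS85}. A regular set of vertices can be recorded in the grammar as a colour, and then serves as an atomic proposition for the enclosing formula.

For the probabilistic logic PCTL~\cite{HJ94}, this scheme works when all thresholds are $0$ or $1$. Esparza, Ku\v{c}era and Mayr~\cite{EKM06} proved this for probabilistic pushdown automata, and also showed how to approximate the probability of a single until formula. Bertrand and Morvan~\cite{BM10} obtained both results for probabilistic regular graphs of finite degree. With arbitrary thresholds, exact model checking is undecidable~\cite{BKS05,BM10}. The approximation theorem of~\cite{BM10} does not handle nested thresholds, because it returns a number for one vertex rather than a set of vertices. The best result we know for nested formulae is the error-tolerant algorithm of~\cite{EKM06} for \emph{stateless} pushdown systems, whose extension to general pushdown automata is left open there. Bertrand and Morvan ask about infinite in-degree, and suggest studying structural restrictions on grammars.

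In this paper we characterise the grammars on which all of PCTL can be approximated by regular sets. Probabilities are rational and in-degrees are arbitrary. We define \emph{leak-free} grammars and prove three facts about them (Theorem~\ref{th:main}). On a leak-free grammar, every formula over regular sets has a computable regular approximation, for every tolerance $\eps>0$ on its thresholds. On any other grammar, some until formula over regular sets has no regular approximation for any $\eps<1/4$. Finally, leak-freeness is decidable. Stateless systems are leak-free. So are one-counter systems, and irreducible finitely supported random walks on virtually free groups. The results of~\cite{BM10} on qualitative formulae and single until formulae need no such hypothesis, and we extend them to infinite in-degree. We also strengthen the undecidability theorem in two ways. Over all grammars it survives any tolerance below $1/2$. Without tolerance, the problem is equivalent to first-order arithmetic, even on leak-free grammars.

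Leaks were introduced for probabilistic finite automata by Fijalkow, Gimbert, Kelmendi and Oualhadj~\cite{FGKO15}, in their work on the value~1 problem. Chadha, Sistla and Viswanathan~\cite{CSV18} approximated several classes of such automata by regular languages. These works concern one given automaton. Here each subformula stops the chain on a new set of vertices, and stopping can create a leak where there was none. Leak-freeness is thus a condition on infinitely many automata, and our main construction reduces it to a finite test.

\section{Probabilistic regular graphs and their leaks}

\subsection{Probabilistic graph grammars}

We use the model of~\cite{BM10}, with rational probabilities.

\begin{definition}
A \emph{\phr} $\calP$ has finitely many ranked non-terminals, including an axiom $Z$ of arity $0$. Each non-terminal $A$ has a finite hypergraph $H_A$, in which $\ar(A)$ distinct vertices are numbered and called \emph{inputs}. This hypergraph consists of terminal arcs, each with a label $a$ of rational probability $\mu(a)>0$, and of non-terminal hyperarcs $B\xi_1\cdots\xi_{\ar(B)}$ on distinct vertices.

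The graph $G_A$ is obtained from $H_A$ by replacing every hyperarc $B\xi_1\cdots\xi_k$ with a fresh copy of $H_B$ whose $i$-th input is identified with $\xi_i$, and repeating this forever. At every vertex of $G_Z$, the probabilities of the outgoing arcs must add up to $1$.
\end{definition}

Thus $G_Z$ is a Markov chain. Its out-degrees are bounded, but its in-degrees may be infinite. The vertices of $G_A$ other than its inputs are called \emph{interior}.

We assume that every non-terminal is accessible from $Z$, and that no terminal arc of a rule has both ends among the inputs. To obtain the second property, compute by saturation the arcs that each $G_B$ has between its inputs. Add them to the rules wherever a $B$-hyperarc occurs, and then delete from each rule the arcs between its own inputs. This leaves $G_Z$ unchanged. Each arc is now produced exactly once, in the copy that creates its more recent end.

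\subsection{Cones, markings and descent matrices}

Let $\Gamma$ be the multigraph on the non-terminals with one edge $\gamma\colon B\to A$ for each $B$-hyperarc of $H_A$. We call its paths \emph{words}. A word $w$ from $B$ to $A$ names a copy of $G_B$ inside $G_A$, the \emph{cone} of $w$. We write $\inp(w,i)$ for the $i$-th input of this cone. Words are written like stacks: the children of $w$ are the words $\gamma w$, and its ancestors are its suffixes. An \emph{antichain} is a set of words none of which is a proper suffix of another.

The interior vertices of $G_A$ are the pairs $(w,\xi)$, where $w$ is a word from some $B$ to $A$ and $\xi$ is a non-input vertex of $H_B$. An arc belongs to a cone if and only if one of its ends is interior to that cone. In particular, a path enters and leaves the interior of a cone only through its inputs.

A \emph{marking} of $G_A$ is a set $Y$ of interior vertices, with $A$ regarded as part of the data. Its \emph{residual} at a word $w$ from $B$ to $A$ is the marking
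\[
Y/w=\{(u,\xi)\mid (uw,\xi)\in Y\}
\]
of $G_B$. A marking is \emph{regular} if it has finitely many residuals, that is, if each language $\{w\mid(w,\xi)\in Y\}$ is regular. Regular markings are given by finite automata.

A \emph{regular set} is a regular marking of $G_Z$. Colours placed in the rules define regular sets. Conversely, annotating non-terminals with residuals turns a regular set into a colour. If $V$ is a regular set, then
\begin{equation}\label{eq:inputs}
\{w\mid \inp(w,i)\in V\}\ \text{ is effectively regular,}
\end{equation}
since an automaton reading $w$ from the right can maintain $V/w$ and the set of inputs that lie in $V$.

Put $Q_A=\{1,\dots,\ar(A)\}\cup\{\bot\}$. Given a marking $Y$ of $G_A$, start the chain at a vertex of $G_A$ and stop it as soon as it is at an input or in $Y$, possibly at time $0$. Its \emph{outcome} is $j$ if it stops at the $j$-th input, and $\bot$ if it stops in $Y$ or never stops. For a word $w$ from $B$ to $A$, the \emph{descent matrix} $M^Y_w$ is the stochastic $Q_B\times Q_A$ matrix whose row $i$ is the law of the outcome from $\inp(w,i)$, and with $M^Y_w(\bot,\bot)=1$. The strong Markov property, applied at the first visit to an input of the cone of $w$, gives
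\begin{equation}\label{eq:mult}
M^Y_{uw}=M^{Y/w}_u\,M^Y_w .
\end{equation}

\subsection{Leaks}

A \emph{system} is a finite multigraph with a finite set of states $Q_A$ at each node $A$, and a stochastic $Q_B\times Q_A$ matrix on each edge from $B$ to $A$. Paths in a system are non-empty. The matrix $M_w$ of a path $w$ is the product of the matrices of its edges. A \emph{loop} is a closed path. The \emph{support} of a matrix is the Boolean matrix of its positive entries. We write $M(i,J)=\sum_{j\in J}M(i,j)$.

\begin{definition}[after \cite{FGKO15}]
A \emph{leak} is a sequence $(u_n)$ of loops at one node, together with states $r$ and $q$, such that $M_{u_n}$ converges to a matrix $E=E^2$ and
\[
E(r,r)>0,\qquad E(q,q)>0,\qquad E(r,q)=0,\qquad M_{u_n}(r,q)>0\ \text{ for all } n.
\]
\end{definition}

The rows of an idempotent stochastic matrix are stationary distributions. They vanish on transient states, and the matrix is positive on each recurrent class. So the first three conditions say that $r$ and $q$ lie in different recurrent classes of $E$.

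\begin{theorem}[\cite{FGKO15}]\label{th:fgko}
Whether a system has a leak depends only on the set of triples (source, support, target) of its edges, and it can be decided from this set.
\end{theorem}

The statement in~\cite{FGKO15} is that a probabilistic automaton has no leak if and only if its extended Markov monoid contains no leak witness. That monoid is finite and is computed from the supports of the letters. To apply it, view a system as an automaton whose letters are the edges, and whose states are those of all nodes together with a sink. An edge sends the states outside its source node to the sink. A word that can return from a non-sink state to itself is a loop, so the automaton and the system have the same leaks. The definition in~\cite{FGKO15} also asks for idempotent supports, which one obtains by passing to powers of the $u_n$.

For a regular marking $Y$, let $\calS_Y$ be the following system. Its nodes are the residuals $Y'$ of $Y$. For each edge $\gamma$ of $\Gamma$ ending at the non-terminal of $Y'$, it has an edge $Y'/\gamma\to Y'$ with matrix $M^{Y'}_\gamma$. A path is determined by its last node and its word. By~\eqref{eq:mult}, its matrix is the corresponding descent matrix.

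\begin{definition}
A \phr{} is \emph{leak-free} if, for every non-terminal $A$ and every regular marking $Y$ of $G_A$, the system $\calS_Y$ has no leak.
\end{definition}

\begin{example}\label{ex:leak}
Let $H_Z$ consist of an $A$-hyperarc on two absorbing vertices. Let $H_A$ have inputs $1,2$, hyperarcs $a=A\,p_aq_a$ and $b=A\,p_bq_b$, and arcs
\[
p_a\xrightarrow{1/2}1,\qquad p_a\xrightarrow{1/2}2,\qquad q_a\xrightarrow{1}2,\qquad p_b\xrightarrow{1}1,\qquad q_b\xrightarrow{1}1 .
\]
With the empty marking no mass goes to $\bot$, and every idempotent limit has rank one on $\{1,2\}$. So $\calS_\emptyset$ has no leak. Now let $Y$ consist of all copies of $p_b$. From state $1$, the word $a^nb$ leads to $\bot$ with probability $2^{-n}$, and otherwise back to $1$. This is a leak. Along $(a^nb)^k$ the chain meets $Y$ with probability $1-(1-2^{-n})^k$, and estimating this number requires comparing $k$ with $2^n$.
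\end{example}

\subsection{Connection between leaks and regular languages}

Every leak produces an obstruction like that of Example~\ref{ex:leak}.

\begin{lemma}\label{lem:sep}
Suppose that a system has a leak at a node $A$. Then there are $J\subseteq Q_A$ and $p\in J$ with the following properties. No state of $J$ is absorbing for all loops at $A$. For every $\eta>0$, any regular language that contains all loops $w$ at $A$ with $M_w(p,J)>1-\eta$ also contains one with $M_w(p,J)<\frac12+\eta$.
\end{lemma}

\begin{proof}
Let $R$ and $R'$ be the recurrent classes of $r$ and $q$ in $E$. Take $n$ so large that $M_{u_n}$ is positive on $R\times R$, and put $\Pi_n=\lim_k M_{u_n}^{k!}$. If $r$ is transient for $M_{u_n}$, then so is all of $R$, and $\Pi_n(r,R)=0$. Otherwise $r$ and $q$ belong to the same aperiodic recurrent class of $M_{u_n}$. Their rows in $\Pi_n$ then coincide, so $\Pi_n(r,R)+\Pi_n(q,R')\le1$.

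Take $(p,J)=(r,R)$ if $\Pi_n(r,R)\le\frac12$ for infinitely many $n$, and $(p,J)=(q,R')$ otherwise. In both cases there are infinitely many $n$ such that $\Pi_n(p,J)\le\frac12$ and $p$ is not absorbing for $M_{u_n}$. A state absorbing for all loops forms a class of $E$ by itself, so it is not in $J$.

Given a regular language, choose $m\ge1$ such that all $m$-th powers in its syntactic monoid are idempotent. Since $M_{u_n}^m\to E$, we can fix $n$ with $M_{u_n}^m(p,J)>1-\eta$ and $\Pi_n(p,J)\le\frac12$. If the language contains $u_n^m$, then it contains $u_n^{k!}$ for all $k\ge m$. For large $k$ this is the required loop.
\end{proof}

For the converse, let $\|M\|=\max_i\sum_j|M(i,j)|$. An \emph{$\eps$-cover} of a set $L$ of paths is a finite family of non-empty regular languages with union $L$, such that any two paths $u,v$ in the same member have the same endpoints and satisfy $\|M_u-M_v\|\le\eps$. We call $L$ \emph{coverable} if it has an $\eps$-cover for every $\eps>0$.

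Finite sets are coverable. Coverability passes effectively to regular subsets and finite unions. It also passes to concatenations of composable paths, where errors add up because stochastic matrices have norm $1$. The powers of a single loop form a coverable set, since the powers of a stochastic matrix converge along the residue classes of some modulus.

The next proposition is in the line of the approximation results of~\cite{CSV18}. The use of factorisation forests in connection with leaks comes from~\cite{FGKO15}.

\begin{proposition}\label{prop:cover}
If the set of loops of a system is coverable, then the system has no leak. If a system has no leak, then the set of all its paths is coverable, and the covers can be computed when the entries are real algebraic numbers.
\end{proposition}

\begin{proof}
Suppose there is a leak, and let $p,J$ be given by Lemma~\ref{lem:sep}. In a $\frac14$-cover of the loops at its node, take the union of the members that contain some $w$ with $M_w(p,J)>\frac78$. This language contradicts the lemma for $\eta=\frac18$. From now on, suppose there is no leak.

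\emph{Loops with a common idempotent support.} Fix a node and an idempotent support $e$ of a loop at that node. Let $\Sigma$ be the closure of the set of matrices of the loops at that node with support $e$. It is a compact semigroup. Let $C_1,\dots,C_k$ be the closed communicating classes of $e$, and let $T$ be the set of the remaining states. For $N\in\Sigma$ put
\[
\kappa(N)=\max\Bigl(\max_{i\in T}N(i,T),\ \max_j\max_{i,i'\in C_j}\tfrac12\|N(i,\cdot)-N(i',\cdot)\|_1\Bigr).
\]
This function takes values in $[0,1]$ and is $1$-Lipschitz. Each $C_j$ is closed under every $N\in\Sigma$. Hence both terms are submultiplicative (the second is Dobrushin's coefficient), and so is $\kappa$.

We claim that $\kappa(E)=0$ for every idempotent $E\in\Sigma$. Let $r$ be recurrent for $E$. As $e$ is transitive, there is a class $C_j$ with $e(r,q)=1$ for all $q\in C_j$. This class contains an $E$-recurrent state. For any such state $q$ we have $E(r,q)>0$, since otherwise loops of support $e$ converging to $E$ would form a leak. So $r\in C_j$, and all $E$-recurrent states of $C_j$ belong to the $E$-class of $r$. Thus $T$ is transient for $E$, and each $C_j$ carries exactly one stationary distribution. The claim follows.

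Next we show that
\begin{equation}\label{eq:contract}
\max\{\kappa(N_1\cdots N_K)\mid N_1,\dots,N_K\in\Sigma\}\longrightarrow0\qquad(K\to\infty).
\end{equation}
By submultiplicativity it suffices that one of these maxima is less than $1$. Otherwise there are arbitrarily long products all of whose factors have $\kappa=1$. Cover $\Sigma$ by finitely many sets of diameter at most $\delta$. By Ramsey's theorem, a long enough product has adjacent factors $P,P'$ such that $P$, $P'$ and $PP'$ lie in the same set. Letting $\delta\to0$ gives an idempotent with $\kappa=1$, contrary to the claim.

For $P,N,P'\in\Sigma$ we also have
\begin{equation}\label{eq:middle}
\|PNP'-PP'\|\le2\kappa(P)+2\kappa(P').
\end{equation}
Indeed, a row of $P$ has mass at most $\kappa(P)$ on $T$, which accounts for the first term. Let $\alpha$ be its restriction to $C_j$. Then $\alpha$ and $\alpha N$ are supported by $C_j$ and have the same mass, so $\|\alpha NP'-\alpha P'\|_1\le2\kappa(P')\|\alpha\|_1$.

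Now let $L$ be a coverable set of loops at our node, all with support $e$. We show that $L^+$ is coverable. For $K=1,2,\dots$, take an $\eps$-cover $(L_i)$ of $L^K$ and one path in each member. Stop when all the chosen paths have $\kappa\le\eps$, which happens by~\eqref{eq:contract}. Then $\kappa\le2\eps$ on $L^K$. By~\eqref{eq:middle}, the languages $L_iL^+L_{i'}$ form an $18\eps$-cover of $L^KL^+L^K$. The rest of $L^+$ is $L\cup\dots\cup L^{2K}$, which is coverable.

\emph{All paths.} Map each path to its triple (source, support, target), and any other non-empty sequence of edges to a zero. This is a morphism $\theta$ into a finite semigroup $S$. Let $W_0$ be the set of edges, and let $W_{h+1}$ be the set of paths in
\[
W_h\ \cup\ W_hW_h\ \cup\bigcup_{e=e^2\neq0}\bigl(W_h\cap\theta^{-1}(e)\bigr)^+ .
\]
By induction each $W_h$ is coverable. Simon's factorisation forest theorem~\cite{Sim90} says that $W_{9|S|}$ contains every path. All these steps are effective for algebraic entries.
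\end{proof}

\section{Approximate verification of probabilistic regular graphs}

\subsection{PCTL and its approximations}

Formulae are given by
\[
\varphi::=V\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Next^{\succ\rho}\varphi\mid\varphi\Until^{\succ\rho}\varphi ,
\]
where $V$ is a regular set, $\rho\in[0,1]$ is rational, and $\succ$ is $>$ or $\ge$. Upper bounds are expressed by negation. We write $\sem\varphi$ for the set of vertices of $G_Z$ that satisfy $\varphi$. A vertex $v$ satisfies $\Next^{\succ\rho}\varphi$ if the probability of moving to $\sem\varphi$ in one step is $\succ\rho$. It satisfies $\varphi\Until^{\succ\rho}\psi$ if $\prob(v\models\sem\varphi\Until\sem\psi)\succ\rho$. Here $\prob(v\models V_1\Until V_2)$ is the probability of reaching $V_2$ from $v$ with all earlier vertices in $V_1$. As usual, $\F^{\succ\rho}$ is an until whose left argument is the set of all vertices.

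Call an until operator \emph{quantitative} if $0<\rho<1$. For real $t$, define $\varphi^{t}$ by adding $t$ to the threshold of each quantitative until under an even number of negations, and subtracting $t$ from the threshold of the other quantitative untils. Thresholds that leave $[0,1]$ keep their obvious meaning. The set $\sem{\varphi^t}$ decreases as $t$ grows.

\begin{definition}
A set $V$ is an \emph{$\eps$-approximation} of $\varphi$ if $\sem{\varphi^{\eps}}\subseteq V\subseteq\sem{\varphi^{-\eps}}$.
\end{definition}

This is a two-sided form of the error tolerance of~\cite{EKM06}. Next operators and the thresholds $0$ and $1$ are not relaxed. In particular, the only approximation of a qualitative formula is its exact denotation.

\begin{theorem}\label{th:main}
Let $\calP$ be a \phr, possibly with vertices of infinite in-degree.
\begin{enumerate}[(a)]
\item If $\calP$ is leak-free, then from $\calP$, a formula $\varphi$ and a rational $\eps>0$ one can compute a regular $\eps$-approximation of $\varphi$.
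\item If $\calP$ is not leak-free, then there are regular sets $V_1,V_2$ such that $V_1\Until^{\ge3/4}V_2$ has no regular $\eps$-approximation for any $\eps<\frac14$.
\item It is decidable whether $\calP$ is leak-free.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{Probability computation and qualitative model checking}

This subsection applies to all grammars. Let $V_1,V_2$ be regular markings of $G_A$. Call the vertices of $V_1\setminus V_2$ \emph{free}, and let $Y$ be the set of the other interior vertices. We refine the outcome for $Y$: it is now $\top$, instead of $\bot$, when the chain stops in $V_2$. Let $h_A(\xi,\cdot)$ be the law of the refined outcome from a vertex $\xi$ of $H_A$. The equations below are a variant of those in~\cite{EKM06,BM10} that does not need arcs to join adjacent levels.

\begin{lemma}\label{lem:alg}
The numbers $h_A(\xi,j)$ are algebraic and can be computed.
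\end{lemma}

\begin{proof}
Annotate the non-terminals with the residuals of $V_1$ and $V_2$, so that both become colours. For a vertex $\xi$ of $H_A$ and $j\ne\bot$, consider the non-empty paths of $G_A$ that start at $\xi$, have only free intermediate vertices, and end at the $j$-th input (in $V_2$ if $j=\top$). Let $d_A(\xi,j)\le1$ be their total probability. If $\xi$ is free, then $h_A(\xi,j)=d_A(\xi,j)$. Otherwise $h_A(\xi,j)$ is a known constant, $0$ or $1$.

The first arc of such a path either lies in $H_A$ or enters the interior of exactly one child cone. In the second case the path ends in that interior or returns to an input of that cone. Denoting inputs by their numbers, we get
\[
d_A(\xi,j)=\sum_{\xi\xrightarrow{a}\xi'\text{ in }H_A}\mu(a)h_A(\xi',j)
+\sum_{\substack{B\xi_1\cdots\xi_k\text{ in }H_A\\ i:\ \xi_i=\xi}}
\Bigl([j=\top]\,d_B(i,\top)+\sum_{l=1}^k d_B(i,l)\,h_A(\xi_l,j)\Bigr).
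\]
This is a finite polynomial system $d=\Phi(d)$ with non-negative rational coefficients.

Define the size of a path as its length plus the largest depth at which one of its arcs is produced. Let $d^{(n)}$ count only the paths of size at most $n$. In the decomposition above, the remaining path is shorter, and the part in a child cone has smaller depth when measured in that cone. Hence $d^{(0)}=0$ and $d^{(n+1)}\le\Phi(d^{(n)})$. It follows that $d$ is the least non-negative solution. It is therefore first-order definable over the reals, and Tarski's procedure~\cite{Tar51} computes it as a tuple of algebraic numbers. Finally, $h_A(\xi,\bot)$ is the remaining mass.
\end{proof}

Taking $V_2=\emptyset$ shows that every system $\calS_Y$ has computable algebraic entries.

For regular sets $V_1,V_2$, define a system $\widehat\calS$ in the same way as $\calS_Y$, but with the pairs $(V_1/w,V_2/w)$ as nodes and with refined outcomes. Both $\top$ and $\bot$ are absorbing. Let $w$ be a word from $A$ to $Z$, and let $\widehat M_w$ be the matrix of the path with word $w$ that ends at $(V_1,V_2)$ (the identity if $w$ is empty). As in~\eqref{eq:mult},
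\begin{equation}\label{eq:until}
\prob\bigl((w,\xi)\models V_1\Until V_2\bigr)=\sum_j h_A(\xi,j)\,\widehat M_w(j,\top),
\end{equation}
where $h_A$ refers to $(V_1/w,V_2/w)$, the first node of that path.

\begin{theorem}\label{th:quali}
Let $\calP$ be any \phr, possibly with infinite in-degree, and let $V_1,V_2$ be regular sets. For each vertex $v$, the probability $\prob(v\models V_1\Until V_2)$ is a computable algebraic number. For each formula $\varphi$ without quantitative until, $\sem\varphi$ is effectively regular.
\end{theorem}

\begin{proof}
The first statement follows from Lemma~\ref{lem:alg} and~\eqref{eq:until}. The second is proved by induction on $\varphi$, the Boolean cases being clear.

As $Z$ has arity $0$, the distribution $h_A(\xi,\cdot)\widehat M_w$ is carried by $\{\top,\bot\}$. Its support tells whether~\eqref{eq:until} is positive, and whether it equals $1$. A finite automaton reading $w$ computes this support. This settles the thresholds $0$ and $1$.

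A non-input vertex $\xi$ of $H_A$ has finitely many outgoing arcs in $G_A$. They are found by unfolding until their probabilities add up to $1$. So the successors of $(w,\xi)$ are given by a fixed list of expressions $(uw,\xi')$ and $\inp(w,i)$. For each of these, membership in a regular set is a regular property of $w$, by definition or by~\eqref{eq:inputs}. This settles the next operator, for every threshold.
\end{proof}

\subsection{Approximate model checking}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
We use induction on $\varphi$. The complement of an $\eps$-approximation of $\psi$ is an $\eps$-approximation of $\neg\psi$. All other operators are monotone in their arguments. So, except for a quantitative until, it suffices to apply the operator exactly to the approximations of its arguments, using Theorem~\ref{th:quali}.

Let $\varphi=\psi_1\Until^{\succ\rho}\psi_2$ with $0<\rho<1$. Let $V_1,V_2$ be regular $\eps$-approximations of $\psi_1,\psi_2$, and put $f(v)=\prob(v\models V_1\Until V_2)$.

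The system $\widehat\calS$ has no leak. Indeed, in a leak the state $r$ is not absorbing, so it is neither $\top$ nor $\bot$. Being recurrent, it satisfies $E(r,\top)=E(r,\bot)=0$. Merging $\top$ with $\bot$ therefore turns a leak of $\widehat\calS$ into a leak of $\calS_Y$, and there is none.

By Proposition~\ref{prop:cover} we can compute an $\eps$-cover of the paths that end at $(V_1,V_2)$, and we may take its members disjoint. Choose a path in each member. Define $g(w,\xi)$ by~\eqref{eq:until}, with $\widehat M_w$ replaced by the matrix of the path chosen in its member. For empty $w$, put $g=f$. Then $|f-g|\le\eps$, and $g$ takes finitely many algebraic values, each on an effectively regular set. So $V=\{v\mid g(v)\succ\rho\}$ is effectively regular.

If $v\models\varphi^\eps$, then $f(v)\succ\rho+\eps$ by monotonicity, so $v\in V$. If $v\in V$, then $f(v)\succ\rho-\eps$, so $v\models\varphi^{-\eps}$, again by monotonicity.
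\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Take a leak whose loops are based at a regular marking $Y$ of $G_A$. Let $p,J$ be given by Lemma~\ref{lem:sep}, so that $\bot\notin J$. Fix a word $t$ from $A$ to $Z$. Let $V_1$ be the interior of the cone of $t$ with the copy of $Y$ removed, and let $V_2=\{\inp(t,j)\mid j\in J\}$. These sets are regular, and for every loop $w$ at $Y$,
\[
\prob\bigl(\inp(wt,p)\models V_1\Until V_2\bigr)=M^Y_w(p,J).
\]
Suppose $V$ is a regular $\eps$-approximation of $V_1\Until^{\ge3/4}V_2$. By~\eqref{eq:inputs}, the loops $w$ with $\inp(wt,p)\in V$ form a regular language. It contradicts Lemma~\ref{lem:sep} for $\eta=\frac14-\eps$.
\end{proof}

Part (a) also gives exact answers, except at critical thresholds.

\begin{corollary}
There is a procedure that takes a leak-free grammar, a vertex $v$ and a formula $\varphi$, and that correctly tells whether $v\models\varphi$ whenever it halts. If everything is fixed except the thresholds of the $k$ quantitative untils, it halts for all rational threshold vectors outside a closed subset of $(0,1)^k$ of measure zero.
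\end{corollary}

\begin{proof}
For small rationals $\eps$ tending to $0$, compute $\eps$-approximations $V$ of $\varphi^\eps$ and $V'$ of $\varphi^{-\eps}$. Then
\[
\sem{\varphi^{2\eps}}\subseteq V\subseteq\sem\varphi\subseteq V'\subseteq\sem{\varphi^{-2\eps}}.
\]
Answer yes if $v\in V$, and no if $v\notin V'$. Let $U$ be the set of real threshold vectors for which $v$ satisfies the formula. The procedure halts off the boundary of $U$. After reflecting some coordinates, $U$ is upward closed. Its boundary then meets each line parallel to $(1,\dots,1)$ at most once, and so has measure zero.
\end{proof}

\subsection{Decidability of leak-freeness}

We cannot test every regular marking, so we summarise markings by finitely many types. The difficulty is to assemble pieces of different markings into one marking that is still regular. We use pieces in which a periodic word is followed by a break in the period. The length of the periodic part can then tell a finite automaton which piece comes next.

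\subsubsection{Types and grafting}

Let $Y$ be a marking of $G_A$. A \emph{witness} for $(i,j)$ is a non-empty path of $G_A$ that starts at the $i$-th input, has intermediate vertices that are interior and outside $Y$, and ends at the $j$-th input (in $Y$ if $j=\bot$). The \emph{type} $\tau(Y)$ consists of $A$ and the set of pairs that have a witness. There are finitely many types.

Supports of descent matrices also reduce to reachability. For $j\ne\bot$, the entry $M^Y_u(i,j)$ is positive if and only if the stopped chain can reach the $j$-th input from $\inp(u,i)$. Moreover,
\begin{equation}\label{eq:bot}
M^Y_u(i,\bot)>0\iff\text{the stopped chain can reach $Y$ from $\inp(u,i)$, or }M^\emptyset_u(i,\bot)>0,
\end{equation}
because the marking has no effect when it cannot be reached.

\begin{lemma}\label{lem:subst}
Let $F$ be an antichain. Let $Y,Y'$ be markings of $G_A$ that agree outside the interiors of the cones of $F$, and satisfy $\tau(Y/f)=\tau(Y'/f)$ for all $f\in F$. If $uw$ has no proper suffix in $F$, then $\tau(Y/w)=\tau(Y'/w)$, and $M^{Y/w}_u$ and $M^{Y'/w}_u$ have the same support.
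\end{lemma}

\begin{proof}
Passing to residuals, we may take $w$ empty. The inputs of $G_A$ and the vertices $\inp(u,i)$ lie outside the interiors of the cones of $F$. Consider a witness for $Y$, or a path of the stopped chain from $\inp(u,i)$ to an input or to $Y$. Each maximal stay in the interior of a cone $f\in F$, with its entering arc and its leaving arc if there is one, is a witness for $Y/f$. Replace it with a witness for the same pair in $Y'/f$. The result is a path of the same kind for $Y'$. Symmetry and~\eqref{eq:bot} conclude the proof.
\end{proof}

\begin{lemma}\label{lem:graft}
Let $(Y_k)$ be a finite family of regular markings. For each $k$, let $F_k$ be an antichain of non-empty words, partitioned into regular languages $F_{k,l}$, with $\tau(Y_k/f)=\tau(Y_l)$ for $f\in F_{k,l}$. Suppose that every pair in $\tau(Y_k)$ has a witness avoiding the interiors of the cones of $F_k$. Then there are regular markings $Y_k^*$ that agree with $Y_k$ outside these interiors and satisfy
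\[
Y_k^*/f=Y_l^*\quad(f\in F_{k,l}),\qquad\tau(Y^*_k)=\tau(Y_k).
\]
In particular, Lemma~\ref{lem:subst} applies to $Y_k$, $Y_k^*$ and $F_k$.
\end{lemma}

\begin{proof}
Put $Y_k^0=Y_k$. Obtain $Y_k^{n+1}$ from $Y_k$ by placing $Y_l^n$ in every cone $f\in F_{k,l}$. By Lemma~\ref{lem:subst} and induction, $\tau(Y^n_k)=\tau(Y_k)$. The words of $F_k$ are non-empty, so membership of $(w,\xi)$ in $Y_k^n$ is constant for $n>|w|$. Let $Y_k^*$ be the limit. It agrees with $Y_k$ outside the interiors, and it has the required residuals on $F_k$.

A witness for $Y_k^*$ is finite, so it is a witness for some $Y_k^n$. Conversely, the witnesses in the hypothesis remain witnesses for $Y_k^*$. Hence the types are equal.

It remains to count residuals. If $w$ has a suffix in $F_k$, then $Y_k^*/w$ is a residual of some $Y_l^*$ at a shorter word. Otherwise it is determined by $Y_k/w$ and the languages $\{u\mid uw\in F_{k,l}\}$, for which there are finitely many possibilities. So $Y^*_k$ is regular.
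\end{proof}

\subsubsection{Blocks and profiles}

\begin{definition}
A \emph{block} is a tuple $(Y,x,z,y)$, where $Y$ is a regular marking of some $G_A$, $y$ is a word from some $B$ to $A$, $z$ is a non-empty word from $B$ to $B$, and $x$ is a word ending at $B$, such that:
\begin{itemize}
\item $Y/zy=Y/y$, and $x$ is not a suffix of any power of $z$;
\item the supports $s$, $e$, $s'$ of $M_x^{Y/y}$, $M_z^{Y/y}$, $M^Y_y$ satisfy $ee=e$, $se=s$ and $es'=s'$.
\end{itemize}
Its \emph{profile} is $(B,\sigma,s,e,s',\tau)$, where $\sigma=\tau(Y/xy)$ and $\tau=\tau(Y)$.
\end{definition}

\begin{lemma}\label{lem:profiles}
The finite set of profiles of blocks is computable.
\end{lemma}

\begin{proof}
There are finitely many candidate tuples that satisfy the three identities. We claim that a candidate is a profile if and only if there are a marking $Y$, not necessarily regular, and words $x,z,y$ with endpoints as above, such that:
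\begin{enumerate}[(i)]
\item neither of $x$ and $z$ is a suffix of the other;
\item $\tau(Y/zy)=\tau(Y/y)$, and every pair in $\tau(Y/y)$ has a witness avoiding the interior of the cone of $z$;
\item the two types and three supports in the definition of a profile are those of the candidate.
\end{enumerate}

These conditions are effectively expressible in monadic second-order logic over the tree of words ending at $A$. A marking is a tuple of sets of nodes, and the words are specified by the nodes $y$, $zy$ and $xy$. The relation $\inp(w,i)=(w',\xi)$ is checked by a finite automaton along a branch, so arcs and reachability are definable. Supports are definable by~\eqref{eq:bot}, since $M^\emptyset_u(i,\bot)>0$ is an effectively regular property of $u$, by Lemma~\ref{lem:alg} and~\eqref{eq:mult}. By Rabin's theorems~\cite{Rab69,Rab72}, satisfiability of such a formula over a regular tree is decidable, and a satisfiable formula is satisfied by regular sets. It remains to prove the claim.

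Given a block, replace $z$ with a power that is longer than $x$, and whose cone is deeper than a chosen finite set of witnesses. Conditions (i)--(iii) then hold.

Conversely, assume (i)--(iii), with $Y$ regular by Rabin's theorem. Apply Lemma~\ref{lem:graft} to the single marking $Y/y$ and the antichain $\{z\}$. We obtain a regular $Y^*$ of the same type with $Y^*/z=Y^*$. Place $Y^*$ in the cone of $y$ in $Y$. By (i) and Lemma~\ref{lem:subst}, the data in (iii) are unchanged. By (i) again, $x$ is not a suffix of a power of $z$. So we have a block with the required profile.
\end{proof}

Define a system $\calB$ whose nodes are the profiles $\beta=(B_\beta,\sigma_\beta,s_\beta,e_\beta,s'_\beta,\tau_\beta)$, with states $Q_{B_\beta}$. It has an edge $\beta\to\beta$ of support $e_\beta$ for every $\beta$. It also has an edge $\alpha\to\beta$ of support $s'_\alpha s_\beta$ whenever $\tau_\alpha=\sigma_\beta$. Each row of each matrix is uniform on its support.

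\begin{proposition}\label{prop:blocks}
The grammar $\calP$ is leak-free if and only if $\calB$ has no leak.
\end{proposition}

\begin{proof}
\emph{Suppose that $\calB$ has a leak.} Number the profiles from $0$ to $N-1$, and choose a block $(Y_\beta,x_\beta,z_\beta,y_\beta)$ for each. Since $x_\beta$ is not a suffix of a power of $z_\beta$, the words $x_\beta z_\beta^my_\beta$ with $m\ge0$ form an antichain, and none of them is a suffix of a word $z_\beta^{m'}y_\beta$. The residual of $Y_\beta$ at each of them has type $\sigma_\beta$.

Choose $m_0$ so large that, for all $\beta$, every pair in $\tau_\beta$ has a witness avoiding the interiors of these cones for $m\ge m_0$. If $\tau_\alpha=\sigma_\beta$, put
\[
F_{\beta,\alpha}=\{x_\beta z_\beta^my_\beta\mid m\ge m_0,\ m\equiv\alpha\pmod N\},
\]
and otherwise put $F_{\beta,\alpha}=\emptyset$. Lemma~\ref{lem:graft} gives regular markings $Y_\beta^*$. By regularity, the sequences $(Y^*_\beta/z_\beta^my_\beta)_m$ are ultimately periodic. So there are $m_1\ge m_0$ and $d\ge1$ such that each $U_\beta=Y_\beta^*/z_\beta^{m_1}y_\beta$ satisfies $U_\beta/z_\beta^d=U_\beta$.

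We now realise every edge of $\calB$ by a path between the markings $U_\beta$, computing supports with Lemma~\ref{lem:subst}. The word $z_\beta^d$ is a loop at $U_\beta$ with support $e_\beta$. If $\tau_\alpha=\sigma_\beta$, choose $c\ge1$ with $m_1+c\equiv\alpha\pmod N$. Then $U_\beta/x_\beta z_\beta^c=Y_\alpha^*$. Hence the word
\[
z_\alpha^{m_1}y_\alpha\,x_\beta z_\beta^c
\]
leads from $U_\alpha$ to $U_\beta$, and its support is $e_\alpha s'_\alpha s_\beta e_\beta=s'_\alpha s_\beta$. By Theorem~\ref{th:fgko}, $\calB$ still has a leak when its edges carry the matrices of these paths. If that leak is based at $\beta$, it is also a leak of $\calS_{U_\beta}$. So $\calP$ is not leak-free.

\emph{Suppose that $\calB$ has no leak.} Let $Y$ be a regular marking. By Ramsey's theorem there is an $\ell$ such that every path of length $\ell$ in $\calS_Y$ contains two adjacent loops with the same idempotent support.

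We cut a path $w$ of $\calS_Y$ into pieces, starting from the right. If $|w|<\ell$, we stop. Otherwise $w$ has a suffix $zy$ of length at most $\ell$, where $z$ is a loop with idempotent support $e$, and $y$ begins with a loop of support $e$. Write $w=w'z^my$ with $m\ge1$ maximal. If $|w'|<|z|$, we stop. Otherwise $w'=w''x_0$ with $|x_0|=|z|$. The paths $x_0$ and $z$ are different and end at the same node, so their words are different. Put $x=x_0z$, and let $Y'$ be the last node of $w$. Then $(Y',x,z,y)$ is a block, and $w=w''\,xz^{m-1}y$. We continue with $w''$.

Every path of $\calS_Y$ therefore has the form
\begin{equation}\label{eq:parse}
w_0\,(x_1z_1^{n_1}y_1)\cdots(x_kz_k^{n_k}y_k),\qquad k\ge0,\ n_i\ge0 .
\end{equation}
Here $w_0$ is shorter than $\ell$ or belongs to one of finitely many sets $uz^*y$. The pieces come from a finite set of blocks, since their words have length at most $2\ell$.

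Let $\calS'$ be the system whose nodes are these blocks. Each block has an edge to itself, with the matrix of its loop $z$. Whenever $Y_1=Y_2/x_2y_2$, there is also an edge from $(Y_1,x_1,z_1,y_1)$ to $(Y_2,x_2,z_2,y_2)$, with the matrix of $y_1x_2$. Mapping blocks to profiles sends each edge of $\calS'$ to an edge of $\calB$ with the same support. Add the edges of $\calS'$, with their own matrices, to $\calB$ as parallel edges. By Theorem~\ref{th:fgko} this creates no leak. So $\calS'$ has no leak, and its paths are coverable by Proposition~\ref{prop:cover}.

In~\eqref{eq:parse}, the part strictly between $x_1$ and $y_k$ is empty or is the image of a path of $\calS'$. The map involved is a morphism that preserves matrices, so it sends covers to covers. The possible prefixes $w_0$ form a coverable set, and there are finitely many choices of $x_1$ and $y_k$. Hence the paths of $\calS_Y$ are coverable, and $\calS_Y$ has no leak by Proposition~\ref{prop:cover}.
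\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(c)]
Compute $\calB$ by Lemma~\ref{lem:profiles}, test it by Theorem~\ref{th:fgko}, and apply Proposition~\ref{prop:blocks}.
\end{proof}

\subsection{Structural conditions for leak-freeness}

Call a grammar \emph{thin} if each non-terminal lies on at most one simple cycle of $\Gamma$, where parallel edges give different cycles.

\begin{theorem}\label{th:classes}
A \phr{} is leak-free in each of the following cases:
\begin{enumerate}[(i)]
\item in every $G_A$, at most one input is the target of an arc;
\item the grammar is thin;
\item for some $\ell$, every arc of $G_Z$ lies on a directed cycle of length at most $\ell$.
\end{enumerate}
\end{theorem}

Case (i) contains stateless pushdown systems, since the only way out of the configurations strictly above a stack is through that stack. We thus recover the class treated in~\cite{EKM06}. Case (ii) contains one-counter systems with any number of control states, generated one counter value at a time. Case (iii) contains the random walks on undirected regular graphs. It also contains the walks on virtually free groups whose rational step distribution has a finite support generating the group as a semigroup. The Cayley graphs of these groups are regular~\cite{MS85,Cau07}.

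\begin{proof}
Fix a regular marking. Let $\delta$ be the least positive entry on the edges of its system. Suppose that $(u_n),r,q,E$ is a leak, based at a marking $Y$ of $G_A$. Note that $r\ne\bot$ and $r\neq q$.

(i) Each row of an edge matrix has at most one positive entry outside column $\bot$. The same holds for products, where that entry is a product of edge entries. It is therefore $1$ or at most $1-\delta$. For large $n$ we have $M_{u_n}(r,r)>0$, so $q=\bot$. But then $M_{u_n}(r,q)=1-M_{u_n}(r,r)\ge\delta$, a contradiction.

(ii) The words from $A$ to $A$ are the powers of one word. So the loops at $Y$ are the powers of the shortest one. They form a coverable set, and the same holds at every node. Proposition~\ref{prop:cover} excludes a leak.

(iii) We use a local Harnack inequality, a standard tool for random walks~\cite{Woe00}. Let $R$ be the class of $r$ in $E$. For a vertex $v$ of $G_A$, let $g(v)$ be the probability that the outcome from $v$ is not in $R$. We have $g=1$ on $Y$, and at any other interior vertex $g$ is the weighted mean over the successors. Hence $g(v)\ge\mu_{\min}\,g(v')$ for every arc from an interior vertex $v$ to $v'$, where $\mu_{\min}$ is the least arc probability.

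We claim that there are $c\in(0,1]$ and $d\ge1$ with the following property. If $|w|\ge d$, and some interior vertex of the cone of $w$ reaches both $\inp(w,i)$ and $\inp(w,j)$ within that cone, then
\begin{equation}\label{eq:harnack}
g(\inp(w,i))\ge c\,g(\inp(w,j)).
\end{equation}
There are finitely many triples $(B,i,j)$. So we can choose this interior vertex $v$, and the two paths, with total length at most a constant $b$. View $G_A$ as a fixed cone of $G_Z$. Reversing the first path along short cycles gives a directed path of length at most $b\ell$ from $\inp(w,i)$ through $v$ to $\inp(w,j)$. Each predecessor of a vertex is reachable from it in at most $\ell$ steps, so $G_Z$ is locally finite. Only finitely many vertices are thus within undirected distance $b\ell$ of the inputs of $G_A$, and $v$ is not among them if $d$ is large. The path then stays in the interior of $G_A$, which proves~\eqref{eq:harnack} with $c=\mu_{\min}^{b\ell}$.

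Put $v_n=\inp(u_n^{d+1},r)$. Then $g(v_n)=1-M_{u_n}^{d+1}(r,R)\to0$. Consider a factorisation $u_n=xy$, in which either part may be empty, and put $w=yu_n^d$. With $M_x=M_x^{Y/y}$ we have
\[
g(v_n)=M_x(r,\bot)+\sum_{p\ne\bot}M_x(r,p)\,g(\inp(w,p)).
\]
If two states $p\neq\bot$ have $M_x(r,p)>0$, then $v_n$ is interior to the cone of $w$ and reaches both corresponding inputs. So~\eqref{eq:harnack} gives
\[
g(v_n)\ge c\,g(\inp(w,p))\qquad\text{whenever }p\ne\bot\text{ and }M_x(r,p)>0 .
\]
If $q\ne\bot$, take $x=u_n$ and $p=q$. Then $g(\inp(w,p))=1-M^d_{u_n}(q,R)\to1$. If $q=\bot$, follow a sequence of states of positive probability from $r$ to $\bot$ along $u_n$. Cut $u_n$ just before the edge on which the sequence enters $\bot$, and let $p$ be the state at the cut. Then $g(\inp(w,p))\ge\delta$. Both cases contradict $g(v_n)\to0$.
\end{proof}

\subsection{Undecidability without leak-freeness or without tolerance}

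Each part of the next theorem strengthens the undecidability result of~\cite{BKS05,BM10}.

\begin{theorem}\label{th:undec}
\leavevmode
\begin{enumerate}[(a)]
\item Fix $\eps\in[0,\frac12)$, and let $\varphi=\F^{>0}(\mathit{start}\wedge\F^{\ge1/2}\mathit{acc})$. No algorithm, given an arbitrary \phr{} with colours $\mathit{start}$, $\mathit{acc}$ and a vertex $v$, answers yes whenever $v\models\varphi^\eps$ and no whenever $v\not\models\varphi^{-\eps}$.
\item Exact PCTL model checking is many-one equivalent to the first-order theory of $(\mathbb N,+,\times)$, both over all \phr s and over thin ones.
\end{enumerate}
\end{theorem}

\begin{proof}
As in~\cite{BKS05}, the chain first writes a word and then reads it back. Take a finite rooted multigraph $D$ whose edges carry rational stochastic matrices on a set $Q$. Take also a rational initial distribution $\pi$ and rational acceptance probabilities $f\in[0,1]^Q$.

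For each path $t$ from the root, create vertices $g_t$, $s_t$ and $(q,t)$ for $q\in Q$. From $g_t$, move uniformly to $s_t$ or to some $g_{t'}$ where $t'$ extends $t$ by one edge. From $s_t$, which has colour $\mathit{start}$, move to $(q,t)$ with probability $\pi(q)$. From $(q,t)$, remove the last edge of $t$ and change state according to its matrix. When $t$ is empty, move to an absorbing vertex coloured $\mathit{acc}$ with probability $f(q)$, and to another absorbing vertex otherwise.

This chain is generated by a grammar with an axiom and one non-terminal for each node of $D$, whose inputs are $g_t$ and the $(q,t)$. The probability of reaching $\mathit{acc}$ from $s_t$ is the probability that the automaton accepts $t$ read backwards. Let $v$ be the vertex $g_t$ for the empty path.

(a) Condon and Lipton~\cite{CL89} proved the following; see~\cite[Section~4]{Rot24} for a full account. For every $\eta>0$, no algorithm distinguishes the rational probabilistic automata that accept some word with probability above $1-\eta$ from those that accept every word with probability below $\eta$. Take $\eta<\frac12-\eps$, and let $D$ have one node and one edge for each letter. Then $v\models\varphi^\eps$ in the first case, and $v\not\models\varphi^{-\eps}$ in the second.

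(b) An until probability is the supremum of the rational weights of finite prefix-free sets of successful paths. By induction, $\sem\varphi$ is therefore arithmetically definable, uniformly in the grammar and the formula. This gives the reduction to arithmetic.

Conversely, every arithmetic sentence is effectively equivalent to one of the form $\mathsf Q_1n_1\cdots\mathsf Q_kn_k\ P(n)=0$, with $P$ an integer polynomial. We encode $P$ in a probabilistic automaton by the classical method of~\cite{Tur69,BHH13}. Let $m(n)$ be the column of monomials of degree at most $\deg P$. Incrementing $n_i$ multiplies it by an integer matrix $N_i$. So $P(n)=aN_k^{n_k}\cdots N_1^{n_1}m(0)$, where $a$ is the row of coefficients. Let $C\geq 1$ be an integer bounding the absolute row sums of $a$ and of the $N_i$.

The states are the pairs $(j,\sigma)$, with $j$ a monomial and $\sigma=\pm1$, together with an absorbing neutral state. Initially, $(j,\operatorname{sgn}a_j)$ has probability $|a_j|/C$. Letter $i$ moves from $(j,\sigma)$ to $(j',\sigma\operatorname{sgn}N_i(j,j'))$ with probability $|N_i(j,j')|/C$. All unused mass goes to the neutral state. That state accepts with probability $\frac12$, and $(j,\sigma)$ accepts with probability $\frac12(1+\sigma\,m(0)_j)$. The word $k^{n_k}\cdots1^{n_1}$ is then accepted with probability
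\[
\frac12+\frac{P(n)}{2\,C^{1+n_1+\dots+n_k}} .
\]

Let $D$ be the path $B_1\to D_1\to\dots\to B_k\to D_k$, with identity matrices, together with a self-loop for letter $i$ at each $B_i$. The resulting grammar is thin. Give $g_t$ the colour $d_i$ when $t$ ends at $D_i$. Put
\[
\varphi_{k+1}=\F^{>0}\bigl(\mathit{start}\wedge\F^{\ge1/2}\mathit{acc}\wedge\neg\F^{>1/2}\mathit{acc}\bigr),\qquad
\varphi_i=\begin{cases}\F^{>0}(d_i\wedge\varphi_{i+1})&\text{if }\mathsf Q_i=\exists,\\ \neg\F^{>0}(d_i\wedge\neg\varphi_{i+1})&\text{if }\mathsf Q_i=\forall.\end{cases}
\]
Once $n_1,\dots,n_{i-1}$ have been written, the reachable vertices of colour $d_i$ correspond exactly to the values of $n_i$. From a vertex $g_t$ of colour $d_k$, the only reachable $\mathit{start}$ vertex is $s_t$. Hence $v\models\varphi_1$ if and only if the sentence is true.
\end{proof}

\section{Conclusion}

For grammars with rational probabilities, every PCTL formula over regular sets can be approximated by regular sets exactly when the grammar is leak-free. This property is decidable, and the approximations are then computable. The error-tolerant verification of~\cite{EKM06} thus extends from stateless systems to the largest class on which such regular approximations exist, although no approximation algorithm handles all grammars. The results of~\cite{BM10} on qualitative formulae and single until formulae hold for every grammar, whatever its in-degrees.

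We have not determined the complexity of deciding leak-freeness or of computing the approximations. Also, a leak rules out regular approximations, but we do not know whether it makes approximate model checking undecidable on that particular grammar. Example~\ref{ex:leak} is a natural first case to study.

\begin{thebibliography}{99}

\bibitem{BHH13} P.~C. Bell, V.~Halava \& M.~Hirvensalo (2013): \emph{Decision problems for probabilistic finite automata on bounded languages}. Fundamenta Informaticae 123(1).

\bibitem{BM10} N.~Bertrand \& C.~Morvan (2010): \emph{Probabilistic regular graphs}. In: INFINITY 2010, EPTCS. arXiv:1011.0222.

\bibitem{BKS05} T.~Br\'azdil, A.~Ku\v{c}era \& O.~Stra\v{z}ovsk\'y (2005): \emph{On the decidability of temporal properties of probabilistic pushdown automata}. In: STACS 2005, LNCS 3404, pp. 145--157.

\bibitem{Cau07} D.~Caucal (2007): \emph{Deterministic graph grammars}. Texts in Logic and Games 2, Amsterdam University Press, pp. 169--250.

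\bibitem{CSV18} R.~Chadha, A.~P. Sistla \& M.~Viswanathan (2018): \emph{Approximating probabilistic automata by regular languages}. In: CSL 2018, LIPIcs 119, pp. 14:1--14:23.

\bibitem{CL89} A.~Condon \& R.~J. Lipton (1989): \emph{On the complexity of space bounded interactive proofs}. In: FOCS 1989, pp. 462--467.

\bibitem{Cou90} B.~Courcelle (1990): \emph{Graph rewriting: an algebraic and logic approach}. Handbook of Theoretical Computer Science B, Elsevier, pp. 193--242.

\bibitem{EKM06} J.~Esparza, A.~Ku\v{c}era \& R.~Mayr (2006): \emph{Model checking probabilistic pushdown automata}. Logical Methods in Computer Science 2(1).

\bibitem{FGKO15} N.~Fijalkow, H.~Gimbert, E.~Kelmendi \& Y.~Oualhadj (2015): \emph{Deciding the value 1 problem for probabilistic leaktight automata}. Logical Methods in Computer Science 11(2:12). Earlier version by Fijalkow, Gimbert and Oualhadj in LICS 2012.

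\bibitem{HJ94} H.~Hansson \& B.~Jonsson (1994): \emph{A logic for reasoning about time and reliability}. Formal Aspects of Computing 6(5), pp. 512--535.

\bibitem{MS85} D.~Muller \& P.~Schupp (1985): \emph{The theory of ends, pushdown automata, and second-order logic}. Theoretical Computer Science 37, pp. 51--75.

\bibitem{Rab69} M.~O. Rabin (1969): \emph{Decidability of second-order theories and automata on infinite trees}. Transactions of the AMS 141, pp. 1--35.

\bibitem{Rab72} M.~O. Rabin (1972): \emph{Automata on Infinite Objects and Church's Problem}. American Mathematical Society.

\bibitem{Rot24} G.~Rote (2024): \emph{Probabilistic finite automaton emptiness is undecidable}. arXiv:2405.03035.

\bibitem{Sim90} I.~Simon (1990): \emph{Factorization forests of finite height}. Theoretical Computer Science 72(1), pp. 65--94.

\bibitem{Tar51} A.~Tarski (1951): \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

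\bibitem{Tur69} P.~Turakainen (1969): \emph{Generalized automata and stochastic languages}. Proceedings of the AMS 21, pp. 303--309.

\bibitem{Woe00} W.~Woess (2000): \emph{Random Walks on Infinite Graphs and Groups}. Cambridge University Press.

\end{thebibliography}

\end{document}
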